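# The Cost of One Confusion: Knowing How Logics for Almost Ideal Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uncertainty-based semantics for *knowing how*, an agent may lack some plans and confuse others. Satisfiability is known to be NP-complete both for arbitrary agents and for the ideal agent, who has neither limitation. We ask what happens just short of the ideal, in the basic single-agent language and over denumerably many actions. If finitely many plans are missing or confused, satisfiability is still NP-complete. If their number is at most $k$, for any fixed $k\ge 1$, it is undecidable and the logic has no recursive axiomatization. For an agent whose only limitation is to confuse two fixed plans, we give a complete classification: satisfiability is NP-complete, coNExpTime-complete or ExpSpace-complete, according to an explicit condition on the two plans.

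## 1 Introduction

Epistemic logic [10] describes what an agent knows in terms of what she cannot tell apart. For *knowing that*, the objects she confuses are states. For *knowing how*, Areces, Fervari, Saravia and Velázquez-Quesada [4, 5] proposed that they should be plans.

Their starting point is Wang's modality $\mathsf{Kh}(\psi,\chi)$ [19], which holds in a labeled transition system (LTS) when some sequence of actions is sure to lead from the $\psi$-states to the $\chi$-states. Wang's agent is ideal: she has every plan and distinguishes any two. In the uncertainty-based semantics her plans are grouped into indistinguishability classes, and a whole class must succeed. As a result, her abilities need not compose.

Both logics are computationally simple. Satisfiability is NP-complete for arbitrary agents [4]. For the ideal agent, the $\Sigma^p_2$ bound of [3] was recently improved to NP in [2]. Higher lower bounds are known for model checking: it is PSpace-complete for the ideal agent, and ExpSpace-hard for a variant with numerical budgets [7].

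Restrictions on indistinguishability are suggested in [4] as a general direction for research. We consider one that, to our knowledge, has not been examined. *What is the logic of an agent who is ideal except for one confusion?* She might, say, take "add milk, then flour" to be as good as "add flour, then milk", and make no other mistake.

Her logic lies between two NP-complete logics, but it can be far harder than either. The reason is that a rare failure is informative. The language has no names for plans, and normally each $\mathsf{Kh}$-formula can be given a witness of its own. When two abilities of an almost ideal agent fail to compose, however, their witnesses must spell one of her few problematic plans. A formula can use this to force many abilities to have the same witness, and even to impose equations on witnesses.

**Our contributions.** All results concern one agent and denumerably many actions. Call a plan *blurred* if the agent lacks it or confuses it with another. (i) Over agents with finitely many blurred plans, satisfiability is NP-complete. For each particular such agent it is in ExpSpace. (ii) For every fixed $k\ge1$, satisfiability over agents with at most $k$ blurred plans is $\Sigma^0_1$-complete. The same holds over agents whose only limitation is to confuse one unspecified pair of plans. (iii) When that pair is fixed, we determine the complexity in every case. For distinct actions $a$ and $b$, confusing $a$ with $b$ gives NP, confusing $a$ with $aaaa$ gives coNExpTime, and confusing $ab$ with $ba$ gives ExpSpace. These are instances of the three kinds of uncertainty that motivate [4]: about which action to take, how many times, and in what order.

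**Outline.** Section 2 recalls the semantics. Section 3 introduces almost ideal agents. Upper bounds are proved in Section 3.1, and the tool for lower bounds is developed in Section 3.2. It yields undecidability in Section 3.3 and the classification in Section 3.4. Section 4 concludes.

## 2 Knowing how under uncertainty

This section presents the single-agent case of the framework of [4].

**Syntax and semantics.** Fix denumerable sets $\mathsf{Prop}$ of propositional symbols and $\mathsf{Act}$ of actions. A *plan* is a word in $\mathsf{Act}^*$, and $\epsilon$ is the empty plan. Formulas are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf{Kh}(\varphi,\varphi)\qquad(p\in\mathsf{Prop}).$$

**Definition 1 (LTS).** An LTS $\langle W,R,V\rangle$ consists of a non-empty set $W$, a relation $R_a\subseteq W\times W$ for each action $a$, and a labeling $V:W\to2^{\mathsf{Prop}}$. Relations $R_\sigma$ for plans are obtained by composition. A plan $a_1\dots a_n$ is *strongly executable* at $w$ if, for each $i<n$, every state in $R_{a_1\dots a_i}(w)$ has an $a_{i+1}$-successor. A plan $\sigma$ *leads* $X$ to $Y$ if it is strongly executable at all states of $X$ and $R_\sigma(X)\subseteq Y$.

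**Definition 2 (Agents and models).** An *agent* is a non-empty collection $S$ of pairwise disjoint non-empty sets of plans, called *classes*. An *$S$-model* is an LTS together with $S$. Atoms and Boolean connectives are interpreted as usual, and $[\![\varphi]\!]$ is the set of states satisfying $\varphi$. The formula $\mathsf{Kh}(\psi,\chi)$ holds, at every state, iff there is a class all of whose plans lead $[\![\psi]\!]$ to $[\![\chi]\!]$. Such a class is a *witness*.

We also say that a plan leads $\psi$ to $\chi$. The universal modality is defined by $\mathsf A\varphi:=\mathsf{Kh}(\neg\varphi,\bot)$, and $\mathsf E\varphi:=\neg\mathsf A\neg\varphi$. Two facts follow directly from Definition 1:

* If $\sigma$ leads $X$ to $Y$, and $\tau$ leads a superset of $Y$ to $Z$, then $\sigma\tau$ leads $X$ to $Z$.
* No plan leads one state to two disjoint sets.

**The ideal agent.** For $S=\{\{\sigma\}\mid\sigma\in\mathsf{Act}^*\}$ one recovers the semantics of [19]. This agent validates
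$$\mathsf{COMPKh}:\quad(\mathsf{Kh}(\psi,\varphi)\wedge\mathsf{Kh}(\varphi,\chi))\to\mathsf{Kh}(\psi,\chi),$$
which fails for agents in general [4].

We use two standard facts about words [14]. Two words commute iff they are powers of a common word. If $u_1$ and $u_2$ do not commute, then different sequences of $u_1$'s and $u_2$'s spell different words.

## 3 Almost ideal agents

We measure an agent's distance from the ideal by the plans that she cannot single out.

**Definition 3 (Blur).** The *blur* of an agent $S$ is $B:=\{\sigma\in\mathsf{Act}^*\mid\{\sigma\}\notin S\}$. The agent is *almost ideal* if $B$ is finite. For $\sigma\ne\tau$, the agent $S_{\sigma,\tau}$ has the class $\{\sigma,\tau\}$ and the singletons of all other plans.

Every class with more than one element is contained in $B$. So an almost ideal agent is finitely described by listing $B$ and the classes inside it. The following observation is used throughout:

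$$\text{if }\neg\mathsf{Kh}(\psi,\chi)\text{ holds, then }[\![\psi]\!]\neq\varnothing\text{ and every plan leading }\psi\text{ to }\chi\text{ is in }B.\tag{$*$}$$

For example, take an $S_{ab,ba}$-model of $\mathsf{Kh}(p,q)\wedge\mathsf{Kh}(q,r)\wedge\neg\mathsf{Kh}(p,r)$. Its two witnesses must be $\{a\}$ and $\{b\}$, in some order (see Lemma 5). The formula thus refers to particular actions without mentioning them.

### 3.1 Upper bounds

We first remove nesting. Given $\varphi$, assign a truth value to each of its $\mathsf{Kh}$-subformulas. Assert each such subformula or its negation accordingly, replacing the $\mathsf{Kh}$-formulas inside its arguments by their values. Add $\neg\mathsf{Kh}(\varphi',\bot)$, where $\varphi'$ is the propositional formula obtained from $\varphi$ by the same replacement.

We call the resulting set $\Phi$ a *specification* of $\varphi$. It consists of *positive atoms* $\mathsf{Kh}(\psi_e,\chi_e)$, indexed by $e\in J$, and *negative atoms* $\neg\mathsf{Kh}(\psi,\chi)$, all with propositional arguments. Since $\mathsf{Kh}$ is global, $\varphi$ holds somewhere in a model iff the model satisfies a specification of $\varphi$.

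The first construction gives each positive atom its own action. It is essentially the one used in [2].

**Definition 4 (Sketch).** A *sketch* for $\Phi$ consists of a non-empty set $U$ of valuations, a set $J'\subseteq J$ and a Boolean *flag*. With truth sets computed in $U$, we require:

1. For $e\in J'$, both $[\![\psi_e]\!]$ and $[\![\chi_e]\!]$ are non-empty. For $e\notin J'$, either $[\![\psi_e]\!]=\varnothing$, or the flag is set and $[\![\psi_e]\!]\subseteq[\![\chi_e]\!]$.
2. For each negative atom $\neg\mathsf{Kh}(\psi,\chi)$, we have $[\![\psi]\!]\ne\varnothing$ and, if the flag is set, $[\![\psi]\!]\not\subseteq[\![\chi]\!]$.

A *chain* for that negative atom is a non-empty sequence $e_1,\dots,e_n$ in $J'$ with $[\![\psi]\!]\subseteq[\![\psi_{e_1}]\!]$, $[\![\chi_{e_i}]\!]\subseteq[\![\psi_{e_{i+1}}]\!]$ for $i<n$, and $[\![\chi_{e_n}]\!]\subseteq[\![\chi]\!]$.

**Lemma 1.**

(a) *Every $S$-model of $\Phi$ yields a sketch of polynomial size with the same inclusions between arguments of $\Phi$. Its flag is set iff $\{\epsilon\}\in S$, and no atom in $J'$ has $\{\epsilon\}$ as a witness in the model.*

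(b) *Given a sketch and distinct actions $c_e$ ($e\in J'$), there is an LTS on $U$ in which $c_e$ leads $\psi_e$ to $\chi_e$ and all other actions are empty. For each negative atom, the non-empty plans leading $\psi$ to $\chi$ in this LTS are exactly the words $c_{e_1}\dots c_{e_n}$ given by its chains.*

*Proof.* (a) For any two arguments $\alpha,\beta$ with $[\![\alpha]\!]\not\subseteq[\![\beta]\!]$, put in $U$ the valuation of a state in the difference. Since $\bot$ is an argument, this also preserves non-emptiness. Let $J'$ index the positive atoms that have a non-empty precondition and do not have $\{\epsilon\}$ as a witness. Conditions 1 and 2 hold in the model, hence in $U$.

(b) Put $R_{c_e}:=[\![\psi_e]\!]\times[\![\chi_e]\!]$. Then $c_e$ is executable throughout a non-empty set $X$ iff $X\subseteq[\![\psi_e]\!]$, and in that case it reaches exactly $[\![\chi_e]\!]$. ∎

**Theorem 1.** *Satisfiability over the models of all almost ideal agents is NP-complete.*

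*Proof.* Hardness comes from propositional logic. For membership, we claim that $\Phi$ has such a model iff it has a polynomial-size sketch with finitely many chains, none of length one. Chains are paths in a graph on $J'$, so this condition can be checked in polynomial time.

Given a model, apply Lemma 1(a). For each $e\in J'$, choose a non-empty plan $\sigma_e$ in a witness. By $(*)$, every chain satisfies $\sigma_{e_1}\dots\sigma_{e_n}\in B$, so chains have bounded length. If a negative atom $\neg\mathsf{Kh}(\psi,\chi)$ had a chain $e$ of length one, the witness for $e$ would also witness $\mathsf{Kh}(\psi,\chi)$.

Conversely, take the LTS of Lemma 1(b). Start from the ideal agent, remove the words given by chains, and remove $\epsilon$ if the flag is not set. The result is a model of $\Phi$ with finite blur. ∎

This proof adapts the agent to the formula. When the agent is fixed, different atoms may have to share a witness, and we need a larger model.

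Fix an almost ideal $S$, and let $\ell\geq1$ bound the lengths of the plans in $B$. Call a class *short* if it is $\{\epsilon\}$, or if each of its plans is a proper factor (a strictly shorter contiguous subword) of a plan in $B$. Let $\Sigma$ be the finite set of actions occurring in short classes. Fix distinct actions $c_e$ ($e\in J$) that do not occur in $B$. A *choice* assigns to each $e\in J$ a class $\pi_e$ that is either short or $\{c_e\}$.

**Definition 5 (History model).** Fix a choice. A *history* is a sequence $t_0a_1t_1\dots a_jt_j$ with $0\le j\le\ell$, where the $t_i$ are valuations of the symbols of $\Phi$ and $a_i\in\Sigma$.

* It is *coherent* if, for all $i\le j$ and $e\in J$, whenever $t_i\models\psi_e$ and $a_{i+1}\dots a_j\in\pi_e$, we have $t_j\models\chi_e$.
* It *demands* an action $a$ if, for some $i\le j$ and $e\in J$, we have $t_i\models\psi_e$ and $a_{i+1}\dots a_ja$ is a prefix of a plan in $\pi_e$.
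* For $a\in\Sigma$, its *$a$-extensions* are obtained by appending $a$ and any valuation, then deleting $t_0a_1$ if there are more than $\ell$ actions. Its *$c_e$-extensions* are the histories consisting of a single valuation that satisfies $\chi_e$.

Let $Z$ be the largest set of coherent histories that contains, for each of its members and each action $a$ demanded by that member, an $a$-extension of it. If $Z\neq\varnothing$, the *history model* is the $S$-model on $Z$ in which each history is labeled by its last valuation, and $hR_ah'$ iff $h$ demands $a$ and $h'$ is an $a$-extension of $h$.

The set $Z$ can be computed in exponential time by repeatedly deleting offending histories, as in Pratt's type elimination [16].

**Lemma 2.** *Every history model satisfies the positive atoms of $\Phi$. If $\Phi$ has an $S$-model, then the history model of some choice satisfies $\Phi$.*

*Proof.* We check that $\pi_e$ is a witness for $e$. This is immediate if $\pi_e=\{c_e\}$. Otherwise, run $\sigma\in\pi_e$ from a $\psi_e$-state. Since $|\sigma|\le\ell$, the current history always displays the starting valuation and the actions taken since. So it demands the next action of $\sigma$, and at the end coherence gives $\chi_e$.

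Now let $\mathcal M$ be an $S$-model of $\Phi$ with witnesses $\rho_e$. Put $\pi_e:=\rho_e$ if $\rho_e$ is short, and $\pi_e:=\{c_e\}$ otherwise.

*Step 1: replacing the witnesses that are not short.* Define $\mathcal M'$ from $\mathcal M$ as follows. Keep $R_a$ for $a\in\Sigma$. If $\rho_e$ is not short, let $R_{c_e}$ be the restriction of $\bigcup_{\sigma\in\rho_e}R_\sigma$ to sources in $[\![\psi_e]\!]$. Make all other actions empty. Then $\pi_e$ is a witness for $e$ in $\mathcal M'$.

Suppose that $\neg\mathsf{Kh}(\psi,\chi)\in\Phi$ and that a class $\pi$ witnesses $\mathsf{Kh}(\psi,\chi)$ in $\mathcal M'$. As $[\![\psi]\!]\neq\varnothing$, it uses no empty action. If it uses only actions in $\Sigma$, it is also a witness in $\mathcal M$, which is impossible. So $\pi=\{\omega\}$ for a plan $\omega$ containing some $c_e$. If $\omega=c_e$, then $\rho_e$ witnesses $\mathsf{Kh}(\psi,\chi)$ in $\mathcal M$. Hence $|\omega|\ge2$.

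Each $\rho_e$ that is not short contains a plan $\sigma_e$ that is not a proper factor of any plan in $B$. This plan is non-empty, since otherwise $B\subseteq\{\epsilon\}$ and $\rho_e=\{\epsilon\}$. Replace every $c_e$ in $\omega$ by $\sigma_e$. The resulting plan leads $\psi$ to $\chi$ in $\mathcal M$, so it belongs to $B$ by $(*)$. But it has some $\sigma_e$ as a proper factor, a contradiction. Thus $\mathcal M'$ satisfies $\Phi$.

*Step 2: passing to histories.* To each finite path of $\mathcal M'$, associate the history recording its longest final segment that has at most $\ell$ steps and uses only actions in $\Sigma$. Since the $\pi_e$ are witnesses in $\mathcal M'$, this history is coherent. For the same reason, if it demands $a$, then the path can be continued by $a$, and every such continuation gives an $a$-extension. So all these histories belong to $Z$.

Let $\omega$ lead $\psi$ to $\chi$ in the history model. Consider a path of $\mathcal M'$ that starts in a $\psi$-state and follows a prefix of $\omega$. By induction on its length, its successive histories form a path in the history model. Indeed, the next action of $\omega$ is executable at the current history, and is therefore demanded. So the path can be continued in $\mathcal M'$, and each continuation follows an edge of the history model.

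It follows that $\omega$ leads $\psi$ to $\chi$ in $\mathcal M'$. Hence the negative atoms, being true in $\mathcal M'$, are true in the history model. ∎

**Theorem 2.** *Given a formula $\varphi$ and a finite description of an almost ideal agent $S$, it is decidable in exponential space whether $\varphi$ is satisfiable in an $S$-model. For a fixed almost ideal $S$ whose blurred plans of length at least two are all powers of the same action, the problem is in coNExpTime.*

*Proof.* By Lemma 2, it suffices to run through all specifications and choices, and to check the negative atoms in each history model. The classes inside $B$ are tested directly. A plan outside $B$ leading $\psi$ to $\chi$ can be guessed action by action, storing only the set of states reached and the first $\ell+1$ actions. By Savitch's theorem, this takes exponential space.

Under the additional hypothesis, $\Sigma\subseteq\{a\}$ for some action $a$. To certify unsatisfiability, we guess, for each of the exponentially many history models, a negative atom and a witness refuting it. Empty preconditions and classes inside $B$ are handled directly. Any other witness is a single plan
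$$a^{n_0}c_{e_1}a^{n_1}\dots c_{e_j}a^{n_j}\notin B.$$

The set reached after $c_e$ depends only on $e$, so we may assume that the $e_i$ are distinct. If $n_i>\ell+1+2^{|Z|}$, some set of states is reached twice after the first $\ell+1$ steps of that block, and the block can be shortened. Neither operation produces a plan in $B$. So the exponents can be written with exponentially many bits.

To verify the guess, add a sink state, outside $[\![\chi]\!]$, that absorbs non-executable steps. Then compute the relation of the plan by repeated squaring of Boolean matrices, in exponential time. ∎

### 3.2 Naming plans

We now make the example after $(*)$ systematic. A graph will prescribe which abilities fail to compose. To control which blurred plan is responsible for each failure, we let $k$ incompatible failures exhaust the $k$ candidates. The device resembles the way constants are added to a core in constraint satisfaction [6].

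**Definition 6 (Diagram).** A *$k$-diagram* is a finite acyclic digraph in which every edge is the only path between its endpoints. Its vertices have colours in $\{1,\dots,k\}$, constant along edges. For each colour $i$, a distinguished *reference edge* $x_i\to y_i$ of that colour forms a connected component by itself.

Take symbols $p_e,q_e$ for each vertex $e$. The formula $\delta$ of the diagram is the conjunction of:

1. $\mathsf{Kh}(p_e,q_e)$, for each vertex $e$;
2. $\mathsf A(q_e\to p_f)\wedge\neg\mathsf{Kh}(p_e,q_f)$, for each edge $e\to f$;
3. $\mathsf E(p_e\wedge p_{x_i})\wedge\mathsf A\neg(q_f\wedge q_{y_i})$, for each edge $e\to f$ and each colour $i$ other than its own.

The next definition attaches tasks to the witnesses. Every vertex counts as its own ancestor.

**Definition 7 (Load).** A *load* is a finite list of tuples $(\alpha,\beta,e,e')$ such that:

* $\alpha$ and $\beta$ are propositional formulas without the symbols $p_f,q_f$, and $\alpha$ is false when all symbols are false;
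* the listed vertices are pairwise distinct, lie outside the reference edges, and none is an ancestor of another;
* the two vertices of a tuple have no common ancestor.

Its formula $\lambda$ is the conjunction, over all tuples, of $\mathsf A(\alpha\to p_e\wedge p_{e'})\wedge\mathsf A(q_e\wedge q_{e'}\to\beta)$.

**Lemma 3.** *In a model of $\delta\wedge\lambda$, choose for each vertex $e$ a plan $u_e$ from a witness for $\mathsf{Kh}(p_e,q_e)$.*

(a) *For every edge $e\to f$, the product $u_eu_f$ is in $B$.*

(b) *If these products take at most $k$ values, then edges of the same colour have the same product.*

(c) *If $(\alpha,\beta,e,e')$ is in the load and $u_e=u_{e'}$, then this plan leads $\alpha$ to $\beta$.*

*Proof.* The plan $u_eu_f$ leads $p_e$ to $q_f$, so (a) follows from $(*)$. By item 3 of Definition 6, the product of an edge differs from that of every reference edge of another colour. In particular, the reference edges have $k$ different products. If there are no further values, each edge must have the product of its own reference edge, which gives (b). In (c), the plan leads $\alpha$ both to $q_e$ and to $q_{e'}$, and hence to $\beta$. ∎

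Conversely, these formulas can be satisfied on top of a given LTS. A *labeling* of a $k$-diagram for an agent $S$ consists of a plan $u_e\notin B$ for each vertex, and distinct plans $\omega_1,\dots,\omega_k\in B$, such that:

* $u_eu_f=\omega_i$ for every edge $e\to f$ of colour $i$;
* the vertex labels along a path of colour $j$ never spell $\omega_i$ for $i\neq j$.

**Lemma 4.** *Suppose that a $k$-diagram with a load has a labeling for $S$. Let $\mathcal D$ be an LTS in which every action is a total function, and in which $u_e$ leads $\alpha$ to $\beta$ for each tuple $(\alpha,\beta,e,e')$. Then an $S$-model of $\delta\wedge\lambda$ can be obtained from $\mathcal D$ by adding a disjoint part where all symbols are false, and then reinterpreting the symbols $p_e,q_e$.*

*Proof.* For each vertex $e$, add a copy of the tree $\mathsf{Act}^*$ with root $r_e$, on which each action appends itself. Write $w\cdot\sigma$ for the state reached from $w$ by $\sigma$.

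Define sets of *seeds* $X_e$. Let $X_{x_i}$ be the set of all roots, and $X_{y_i}:=\varnothing$. For any other vertex $e$, let $X_e$ consist of $r_e$, together with $[\![\alpha]\!]$ if $e$ is listed in a tuple with first component $\alpha$. By recursion along the diagram, put
$$[\![p_f]\!]:=X_f\cup\bigcup_{e\to f}[\![q_e]\!],\qquad[\![q_f]\!]:=[\![p_f]\!]\cdot u_f.$$
Thus the $q_f$-states are the states $w\cdot\sigma$ where, for some vertex $e$, we have $w\in X_e$ and $\sigma$ is spelled by a path from $e$ to $f$.

Item 1 of Definition 6 holds with witness $\{u_e\}$. The inclusions in item 2 hold by construction. For an edge $e\to f$, the root $r_e$ satisfies $p_e$. The only $q_f$-state in its tree is $r_e\cdot u_eu_f$, because the edge is the only path from $e$ to $f$. So no plan other than $u_eu_f$ can lead $p_e$ to $q_f$. Since $\{u_eu_f\}$ is not a class, $\neg\mathsf{Kh}(p_e,q_f)$ holds.

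For item 3, the root $r_e$ satisfies $p_e\wedge p_{x_i}$. The $q_{y_i}$-states are the states $r\cdot\omega_i$ with $r$ a root. None of them satisfies $q_f$, because no path of the colour of $f$ spells $\omega_i$.

Finally, take a tuple $(\alpha,\beta,e,e')$. Its $\alpha$-states are seeds of both vertices. No tree contains both a $q_e$-state and a $q_{e'}$-state, as $e$ and $e'$ have no common ancestor. Within $\mathcal D$, the $q_e$-states are those of $[\![\alpha]\!]\cdot u_e$, as no other listed vertex is an ancestor of $e$. These states satisfy $\beta$. Hence $\lambda$ holds. ∎

### 3.3 Boundedly many blurred plans

Suppose that we know how many plans are blurred, but not which. We will force two witnesses to commute, so that they generate a grid.

We reduce from the *finite tiling problem*. Its input is a finite set $T$ of Wang tiles, including a *blank* tile whose four sides are white. It asks whether some tiling of the plane has at least one, and only finitely many, non-blank tiles. The halting problem reduces to it [12].

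Let $T^+:=T\cup\{\mathsf o,\mathsf h,\mathsf s,\mathsf h',\mathsf v\}$, where the new elements will form walls. The relation $\mathrm{Hor}$ of allowed (left, right) pairs consists of:

* $(\mathsf o,\mathsf h),(\mathsf h,\mathsf h),(\mathsf h,\mathsf s),(\mathsf s,\mathsf h'),(\mathsf h',\mathsf h'),(\mathsf h',\mathsf o)$, and the horizontally matching pairs from $T$;
* $(\mathsf v,t)$ if $t\in T$ has a white left side, and $(t,\mathsf v)$ if it has a white right side.

The relation $\mathrm{Ver}$ of allowed (lower, upper) pairs consists of:

* $(\mathsf o,\mathsf v),(\mathsf v,\mathsf v),(\mathsf v,\mathsf o)$, and the vertically matching pairs from $T$;
* $(\mathsf h,t)$ and $(\mathsf h',t)$ if $t\in T$ has a white bottom, and also $(\mathsf s,t)$ if moreover $t$ is not blank;
* $(t,\mathsf h),(t,\mathsf s),(t,\mathsf h')$ if $t\in T$ has a white top.

**Proposition 1.**

(a) *If $T$ is a positive instance, then for some coprime $P,Q$ there is a map $\theta:\mathbb Z_P\times\mathbb Z_Q\to T^+$ respecting $\mathrm{Hor}$ and $\mathrm{Ver}$, with $\theta(0,0)=\mathsf o$.*

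(b) *Suppose that $\theta:\mathbb N^2\to T^+$ respects $\mathrm{Hor}$ and $\mathrm{Ver}$, that $\theta(0,0)=\mathsf o$, and that $\theta(n,0)=\theta(0,m)$ for some $m,n\ge1$. Then $T$ is a positive instance.*

*Proof.* (a) Take a rectangle containing all non-blank tiles, with one of them in its bottom row and away from the corners. Its border is white. Add a column of $\mathsf v$'s on the left, and a row $\mathsf o\,\mathsf h\dots\mathsf h\,\mathsf s\,\mathsf h'\dots\mathsf h'$ below, with $\mathsf s$ under that tile. Then identify opposite sides. By first enlarging the rectangle upwards and to the right, we can make the dimensions coprime.

(b) Each row lies entirely inside or entirely outside $\{\mathsf o,\mathsf h,\mathsf s,\mathsf h'\}$. The same holds for columns and $\{\mathsf o,\mathsf v\}$. Hence $\theta(n,0)=\theta(0,m)=\mathsf o$. Let $P,Q\ge1$ be least with $\theta(P,0)=\theta(0,Q)=\mathsf o$. Note that $Q\ge2$, and that $\mathsf s$ occurs in row $0$ before position $P$.

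Columns $0,P$ and rows $0,Q$ are walls, and the columns and rows between them are not. So they enclose a rectangle of tiles from $T$ with a white border, and the tile above $\mathsf s$ is not blank. Surround this rectangle with blank tiles. ∎

**Theorem 3.** *For each fixed $k\ge1$, satisfiability over the models with $|B|\le k$ is $\Sigma^0_1$-complete. So is satisfiability over the models whose agent is $S_{\sigma,\tau}$ for some $\sigma\ne\tau$. Hence the logic of none of these classes is recursively axiomatizable.*

*Proof.* For membership in $\Sigma^0_1$, enumerate the agents of the class and apply Theorem 2.

For hardness, treat the elements of $T^+$ as propositional symbols. For each $t\in T^+$, put two tuples in the load. The first has $\alpha=t$, $\beta=\bigvee_{(t,t')\in\mathrm{Hor}}t'$ and two new *horizontal* vertices. The second is defined likewise from $\mathrm{Ver}$, with two new *vertical* vertices. Add five vertices $g_1,g_2,f_0,f_1,f_2$ and the edges
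$$g_1\to f_0\to g_2,\qquad g_1\to f_1,\qquad g_2\to f_2,$$
$$e\to f_1,\quad e\to f_2\quad(e\text{ horizontal}),\qquad\qquad e\to g_2\quad(e\text{ vertical}).$$
Give all these vertices colour $1$, and add $k$ reference edges. Each edge is the only path between its endpoints, and the listed vertices have no incoming edges. So this is a $k$-diagram with a load. Let
$$\varphi_T:=\delta\wedge\lambda\wedge\mathsf E\,\mathsf o\wedge\bigwedge_{t\ne t'}\mathsf A\neg(t\wedge t').$$

*From a model to a tiling.* Suppose that $\varphi_T$ has a model with $|B|\le k$. By Lemma 3(a,b), all edges of colour $1$ have the same product. Cancelling along the edges into $f_1$ and $f_2$ shows that $g_1$, $g_2$ and all horizontal vertices have the same plan $u$. Cancelling along the edges into $g_2$ shows that $f_0$ and all vertical vertices have the same plan $v$. The edges $g_1\to f_0\to g_2$ then give
$$uv=vu.$$

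By Lemma 3(c), $u$ leads each $t$ to the disjunction of its $\mathrm{Hor}$-successors, and $v$ does the same for $\mathrm{Ver}$. There is an $\mathsf o$-state $w$, and $(\mathsf o,\mathsf o)$ is in neither relation, so $u$ and $v$ are non-empty.

For each state and each action executable there, select one successor. Let $\theta(i,j)$ be the element of $T^+$ true at the state reached from $w$ by $u^iv^j$ along the selected edges. This map respects $\mathrm{Ver}$. It respects $\mathrm{Hor}$ because $u^{i+1}v^j=u^iv^ju$. Since $u$ and $v$ are powers of a common word, $u^{|v|}=v^{|u|}$, and so $\theta(|v|,0)=\theta(0,|u|)$. By Proposition 1(b), $T$ is a positive instance.

*From a tiling to a model.* Take $\theta$ as in Proposition 1(a). Let $\mathcal D$ be the torus $\mathbb Z_P\times\mathbb Z_Q$ labeled by $\theta$, on which an action $a$ adds $(1,1)$ and all other actions are the identity. By the Chinese remainder theorem, there are $m,n\ge1$ such that $a^m$ adds $(1,0)$ and $a^n$ adds $(0,1)$.

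Label $x_1,g_1,g_2$ and the horizontal vertices by $a^m$, and the other vertices of colour $1$ by $a^n$. For $i\ge2$, label both $x_i$ and $y_i$ by a new action $b_i$. This is a labeling for every agent whose blur is $\{a^{m+n},b_2b_2,\dots,b_kb_k\}$. By Lemma 4, each such agent has a model of $\varphi_T$.

For $k=2$, one such agent is $S_{a^{m+n},\,b_2b_2}$. So the same formula proves the second claim. ∎

### 3.4 One known confusion

We now fix $S=S_{\sigma,\tau}$, so that $B=\{\sigma,\tau\}$, and assume $|\sigma|\le|\tau|$.

**Definition 8 (Types).** The pair $\{\sigma,\tau\}$ has:

* *type I* if $|\tau|\le1$, or if $\sigma=a$ and $\tau\in\{ab,ba,aba\}$ for some actions $a,b$, possibly equal;
* *type II* if it does not have type I, and its members of length at least two are all powers of the same action;
* *type III* otherwise.

A *cut* is a pair $(u,v)$ of non-empty plans outside $B$ such that $uv\in B$. Cuts account for all failures of composition.

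**Lemma 5.** *In an $S$-model, let $\pi$ witness $\mathsf{Kh}(\alpha,\beta)$ and let $\pi'$ witness $\mathsf{Kh}(\beta',\gamma)$. Suppose that $[\![\beta]\!]\subseteq[\![\beta']\!]$ and that $\mathsf{Kh}(\alpha,\gamma)$ fails. Then $\pi=\{u\}$ and $\pi'=\{v\}$ for a cut $(u,v)$.*

*Proof.* If either class were $\{\epsilon\}$, the other would witness $\mathsf{Kh}(\alpha,\gamma)$. So both contain a non-empty plan. By $(*)$, $\pi\pi'\subseteq B$. Since $\tau$ is a longest plan of $B$, neither class contains $\tau$. Hence both are singletons. ∎

**Lemma 6.** *In type I there is no cut. In type II there is a cut. In type III there are two non-commuting plans, each a component of some cut.*

*Proof.* The first claim holds by inspection. Assume that the pair does not have type I.

* **Case $|\sigma|\le1$.** It suffices to find a cut of $\tau$ whose components commute only if $\tau$ is a power of one action. If the first or the last action of $\tau$ differs from $\sigma$, split it off. The remainder is not $\sigma$, as that would give type I, so this is a cut of the required kind.

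  Otherwise $\sigma=a$, and $\tau$ begins and ends with $a$. Then $|\tau|\ge4$, so splitting $\tau$ after its first two actions $ab$ gives a cut. If its components commute, then $\tau$ is a power of $a$ or of $ab$. In the latter case $b=a$, because $\tau$ ends with $a$.

* **Case $|\sigma|\ge2$.** Splitting off the first action $a$ of $\sigma$ gives a cut. Its components do not commute unless $\sigma$ is a power of $a$. It remains to treat type III when $\sigma$ is a power of $a$, in which case $\tau$ is not. Split off the first or the last action of $\tau$. The two remainders cannot both be $\sigma$, so one of these splittings is a cut. One of its components is not a power of $a$, and therefore does not commute with $a$. ∎

The lower bounds use the following problem, which we call $\mathrm{Steer}_m$. The input consists of Boolean circuits for functions $g_1,\dots,g_m:\{0,1\}^n\to\{0,1\}^n$, with $n\ge1$, and for sets $I,G\subseteq\{0,1\}^n$, with $I\ne\varnothing$. For $z\in\{1,\dots,m\}^*$, let $g_z$ apply the corresponding functions from left to right. A *solution* is a word $z$ with $g_z(I)\subseteq G$.

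The next proposition scales up classical reductions of Stockmeyer and Meyer [18] and Kozen [13]. The use of primes between cubes follows [8]. The second part is a form of the known hardness of conformant planning [9, 17].

**Proposition 2.** *The existence of a solution is NExpTime-hard for $\mathrm{Steer}_1$ and ExpSpace-hard for $\mathrm{Steer}_2$. This holds even for inputs that have arbitrarily long solutions whenever they have one.*

*Proof.* For $m=1$ we reduce from succinct 3SAT, which is NExpTime-complete [15]. Its input is a circuit that returns the three literals of a clause from the clause's binary index. There is a constant $i_0$ such that, for every $i\ge0$, some prime lies between $(i+i_0)^3$ and $(i+i_0+1)^3$ [11]. Say that such primes *belong to* variable $i$. This can be tested in polynomial time [1].

Points encode tuples $(c,P_1,P_2,P_3,s_1,s_2,s_3)$. A point is in $I$ if $c$ is a clause index, each $P_j$ belongs to the $j$th variable of clause $c$, and all $s_j$ are $0$. The function $g_1$ increments each $s_j$ modulo $P_j$, and fixes ill-formed points. A point is in $G$ if clause $c$ is true when its $j$th variable is read as "$s_j=0$".

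Given a solution of length $N$, select one prime for each variable, and make the variable true iff that prime divides $N$. This satisfies every clause. Conversely, take a satisfying assignment. By the Chinese remainder theorem, there are arbitrarily large $N$ congruent to $0$ modulo all primes of true variables, and to $1$ modulo all primes of false ones. Each gives a solution.

For $m=2$, take a deterministic Turing machine working in exponential space, and an input. Read strings over a fixed alphabet as concatenations of configurations of equal length. For each tape cell $i$, a deterministic automaton checks that cell $i$ is correct in the first configuration, and that in each later one it follows from cells $i-1,i,i+1$ of the previous one. The automaton accepts at the end of a configuration if it has found no error and has seen the accepting state of the machine. The machine accepts iff some string is accepted by all these automata.

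Each automaton stores only $i$, its position in the current configuration, and a bounded amount of further data. So their disjoint union is described by circuits of polynomial size. Let $I$ and $G$ be its initial and accepting states. Extend each state by a pointer to an alphabet symbol, which has a fixed value in $I$ and is ignored by $G$. Let $g_1$ advance the pointer cyclically, and let $g_2$ read the symbol pointed at. Solutions exist iff the machine accepts, and they can be padded with $1$'s. ∎

**Theorem 4.** *Fix distinct plans $\sigma,\tau$. Satisfiability over $S_{\sigma,\tau}$-models is NP-complete if the pair has type I, coNExpTime-complete if it has type II, and ExpSpace-complete if it has type III.*

*Proof.* **Type I.** By Lemmas 5 and 6, $\mathsf{COMPKh}$ is valid. We claim that a specification has an $S$-model iff it has a polynomial-size sketch without chains, whose flag is set iff $\epsilon\notin B$.

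Given a model, apply Lemma 1(a). By $\mathsf{COMPKh}$, a chain would refute its negative atom in the model. Conversely, apply Lemma 1(b) with actions $c_e$ that do not occur in $B$. The positive atoms hold, and no singleton class refutes a negative atom. Neither does the class $\{\sigma,\tau\}$, since $\tau$ is executable nowhere. This gives membership in NP, and hardness is propositional.

**Types II and III.** The upper bounds follow from Theorem 2. Let $m=1$ in type II and $m=2$ in type III. By Lemma 6, fix components of cuts $u_1,\dots,u_m$, non-commuting if $m=2$. For $z\in\{1,\dots,m\}^*$, let $u_z$ be the corresponding concatenation. The map $z\mapsto u_z$ is injective. Let $k\in\{1,2\}$ be the number of plans in $B$ that have a cut, and call these plans $\omega_1,\dots,\omega_k$.

Take an instance of $\mathrm{Steer}_m$ as in Proposition 2. We use a symbol $d$, symbols $\xi_1,\dots,\xi_n$ for the common inputs of the circuits, and one symbol for each gate. Let $\gamma$ be the propositional formula saying that every gate has the right value. Let $\eta_{j,i}$ be the $i$th output of the circuit for $g_j$, and let $\iota$ and $\kappa$ be the outputs of the circuits for $I$ and $G$.

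For each $j\le m$ and $i\le n$, put in the load two tuples, whose pairs $(\alpha,\beta)$ are
$$(d\wedge\eta_{j,i},\ d\wedge\xi_i)\qquad\text{and}\qquad(d\wedge\neg\eta_{j,i},\ d\wedge\neg\xi_i).$$
Each tuple receives two new vertices, called *$j$-vertices*. Add a vertex $h_j$ for each $j$. For each $j$-vertex $e$, add a new vertex $e^*$ adjacent to both $e$ and $h_j$. These two edges point towards $e^*$ if $u_j$ is the left component of its cut, and away from $e^*$ otherwise. Give this component colour $i$, where $\omega_i$ is the product of that cut. Finally, add the reference edges.

No path has two edges, and the only possible proper ancestor of a listed vertex $e$ is $e^*$. So we have a $k$-diagram with a load. The formula
$$\varphi:=\delta\wedge\lambda\wedge\mathsf A(d\to\gamma)\wedge\neg\mathsf{Kh}(d\wedge\iota,\ d\wedge\kappa)$$
can be computed in polynomial time. We show that it has an $S$-model iff the instance has no solution.

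($\Rightarrow$) In an $S$-model of $\varphi$, Lemma 5 shows that the plans at the two ends of every edge form a cut. So the products take at most $k$ values. By Lemma 3(b) and cancellation, every $j$-vertex has the same non-empty plan $v_j$ as $h_j$.

Call the bit vector given by $\xi_1,\dots,\xi_n$ the *value* of a $d$-state. By Lemma 3(c), $v_j$ leads the $d$-states of value $x$ to $d$-states of value $g_j(x)$. For any solution $z$, the corresponding concatenation $v_z$ therefore leads $d\wedge\iota$ to $d\wedge\kappa$. If a solution existed, there would be one longer than $\tau$. Then $v_z\notin B$, contradicting $(*)$.

($\Leftarrow$) Suppose that there is no solution. Let $\mathcal D$ have states $I\times\mathsf{Act}^*$, with each action appending itself to the second component. At each state $(x,u_z)$, make $d$ true, let the value be $g_z(x)$, and set the gates correctly. This is well defined because $z\mapsto u_z$ is injective. At all other states, make every symbol false. Then $u_j$ leads $\alpha$ to $\beta$ for each tuple with $j$-vertices.

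Label $h_j$ and the $j$-vertices by $u_j$, and the vertices $e^*$ adjacent to them by the other component of its cut. Label the $i$th reference edge by a cut of $\omega_i$. As no path has two edges, this is a labeling. Lemma 4 gives an $S$-model of $\delta\wedge\lambda\wedge\mathsf A(d\to\gamma)$.

A plan leading $d\wedge\iota$ to $d\wedge\kappa$ in this model would take every state $(x,\epsilon)$ to a $d$-state with value in $G$. It would thus be $u_z$ for a solution $z$. So there is no such plan, and $\varphi$ holds.

Proposition 2 now gives coNExpTime-hardness in type II. It gives ExpSpace-hardness in type III, since ExpSpace is closed under complement. ∎

In type I, the characterization by sketches depends only on whether $\epsilon$ is blurred, and it holds for the ideal agent as well. So a type I agent who does not confuse the empty plan has exactly Wang's logic.

## 4 Final Remarks

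The table summarizes the complexity of satisfiability in the basic single-agent language, over denumerably many actions.

| What is assumed about the agent | Satisfiability |
|---|---|
| nothing | NP-complete [4] |
| finitely many blurred plans | NP-complete (Theorem 1) |
| at most $k$ blurred plans, for fixed $k\ge1$ | $\Sigma^0_1$-complete (Theorem 3) |
| ideal except for one unspecified pair | $\Sigma^0_1$-complete (Theorem 3) |
| ideal except for one fixed pair | NP-, coNExpTime- or ExpSpace-complete (Theorem 4) |
| ideal | NP-complete [2] |

The NP bounds all rest on the freedom to give each ability a separate witness. An arbitrary agent has this freedom because any composition may fail, and the ideal agent has it because none does. A bound on the number of blurred plans takes it away, and the same language can then describe grids and computations.

**Future work.** First, Theorem 2 covers every almost ideal agent, but our classification covers only those with a single confused pair. In general, a class with several plans can itself take part in a failure of composition. We do not know whether further complexity classes then arise.

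Second, the logics of types II and III are decidable, and we leave open whether they are finitely axiomatizable.

Finally, our upper bounds use a supply of fresh actions. The case of a fixed finite set of actions needs different methods.
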